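# When is it safe to let equally accurate classifiers vote?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A majority vote can make almost twice as many errors as its average member. Theisen, Kim, Yang, Hodgkinson and Mahoney exclude this behavior by assuming *competence*, a condition on the joint errors of the ensemble. We ask when it is enough for the members to be equally accurate, and we answer the question for binary linear classification. For nondegenerate inputs in dimension at least three, equally accurate ensembles never hurt if and only if the inputs are elliptical, up to their signs and lengths. For every smooth non-elliptical distribution in dimension at least four, three classifiers with any prescribed common error below one half can lose a constant factor by voting. On elliptical data, we also show that a vote never beats the best weight average of its members, and that pairwise disagreements bracket the error of a large diverse ensemble. The bracket is dimension-free and asymptotically sharp. When the error is small and all pairs disagree equally often, it gives the ensemble improvement rate in terms of the disagreement-error ratio as $1-\sqrt{1-\mathrm{DER}^2/2}$.

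## 1 Introduction

Condorcet's jurors are equally reliable, and they err independently. Ensembles in machine learning often come close to the first property, because their members are repeated runs of one training procedure. They are usually far from the second.

Without independence, voting can do harm. Theisen et al. [1] give ensembles whose vote nearly doubles the average error, and they introduce competence to rule such ensembles out. Their examples mix perfect classifiers with imperfect ones, which suggests that unequal accuracy is to blame. It cannot be the only cause: three classifiers that each err on 10% of the inputs, always in pairs, have a vote that errs on 15% [2]. That example, however, chooses the error sets freely. Once a model class and an input distribution are fixed, the error sets are constrained by geometry. This leads to our question:

> **On which data is equal accuracy enough to make voting safe?**

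We study it for linear classifiers and linear targets, with arbitrary voting weights and arbitrary dependence between members.

**A characterization.** On elliptical data, the error of the vote lies between that of the best weight average and that of the worst member (Theorem 1). Equally accurate ensembles therefore never hurt there, even when they are not competent. Our main result is the converse (Theorem 2): ***no other nondegenerate input distribution in dimension at least three has this property.*** For smooth distributions in dimension at least four, the loss is a constant factor at every level of accuracy (Theorem 3).

**A law for the improvement.** From the errors and the disagreement of two members we form a forecast of the error of the vote. ***On elliptical data, any interval containing almost all the pairwise forecasts of a diverse ensemble nearly contains the error of its vote*** (Theorem 4). This gives sharp bounds on the improvement, including in the range $\mathrm{DER}\le1$, where the bounds of [1] guarantee no gain.

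The proofs are in Appendix A. Appendix B contains two examples that mark the limits of the results.

## 2 Background and preliminaries

### 2.1 Setup

Let $X$ be a nonzero random vector in $\mathbb R^d$. A *linear classifier* is a map $h_w(x)=\operatorname{sgn}(w\cdot x)$ with $w\ne0$. The label is $Y=h_{w_*}(X)$ for a linear *target* $h_{w_*}$. The error and the disagreement are
$$L(h)=\mathbb P(h(X)\ne Y),\qquad D(h,h')=\mathbb P(h(X)\ne h'(X)).$$

An *ensemble* is a probability measure $\rho$ on unit weight vectors, and its *members* are the classifiers in its support. Its majority vote is $h_{\mathrm{MV}}$, with ties broken by a fair coin. Following [1], the ensemble improvement rate and the disagreement-error ratio are
$$\mathrm{EIR}=1-\frac{L(h_{\mathrm{MV}})}{\mathbb E_{h\sim\rho}L(h)},\qquad \mathrm{DER}=\frac{\mathbb E_{h,h'\sim\rho}D(h,h')}{\mathbb E_{h\sim\rho}L(h)}.$$
Let $W_\rho=\rho\{h:h(X)\ne Y\}$. The ensemble is *competent* [1] if
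$$\mathbb P(W_\rho\in[t,1/2))\ge\mathbb P(W_\rho\in[1/2,1-t])\quad\text{for all }0\le t\le1/2.$$

**Definition 1 (Equal accuracy).** An ensemble is ***equally accurate*** if all its members have the same error $\varepsilon\in(0,1/2)$. A ***triple*** is an ensemble of three equally weighted classifiers.

All these quantities depend on $X$ only through its *direction* $U=\xi X/|X|$, where $\xi$ is an independent uniform sign. We define ellipticity accordingly.

**Definition 2 (Elliptical data).** The input $X$ is ***elliptical*** if its direction has the same law as the direction of $N(0,\Sigma)$ for some positive definite $\Sigma$. Equivalently, $U$ has density proportional to $(x^\top\Sigma^{-1}x)^{-d/2}$ on the sphere.

This class contains the centered Gaussian and Student distributions and the uniform distributions on centered ellipsoids.

### 2.2 Prior work

**Ensembling theory.** C-bounds [3] and second-order bounds [4] control the vote through two moments of $W_\rho$. For competent binary ensembles, [1] proves
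$$\max\{0,\mathrm{DER}-1\}\le\mathrm{EIR}\le\mathrm{DER}.\tag{1}$$
Kim et al. [5] sharpen the lower bound given a bound on the *polarization* $\mathbb P(W_\rho>1/2)/\mathbb EW_\rho^2$. The effect of the number of sampled voters is analyzed in [6, 7]. These works start from properties of the joint errors. We instead ask which input distributions force good behavior of every equally accurate ensemble.

**Other related studies.** Exact formulas are known for Gaussian models in which all pairs of members have the same limiting overlap. Examples are the Bayes and Gibbs perceptrons [8] and ensembles of random feature models [9]. Our forecast is the formula from that setting. Theorem 4 shows that it remains a two-sided bound for arbitrary patterns of overlaps.

The upper bound in Theorem 1 is a short application of Gaussian isoperimetry. It amounts to the concentration of a median of Gaussian variables, and we claim no novelty for that inequality. For a related use of the median of $p$-values under Gaussian dependence, see [10]. One step in Theorem 2 is the classical passage from an orthogonality relation to an inner product [11]. Lemma 5 is in the spirit of the Bertrand–Brunn characterization of ellipsoids by midpoints of parallel chords. We know of no earlier characterization of a distribution by the behavior of votes.

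## 3 Equal accuracy and elliptical data

### 3.1 On elliptical data, equally accurate ensembles never hurt

A *weight average* of an ensemble is a classifier $h_w$ with $w$ in the convex hull of the members' weight vectors.

**Theorem 1.** *Let $X$ be elliptical, and suppose that every member of $\rho$ has error below $1/2$. Then*
$$\min_{h\text{ a weight average}}L(h)\ \le\ L(h_{\mathrm{MV}})\ \le\ \max_{h\text{ a member}}L(h).$$
*In particular, every equally accurate ensemble has $\mathrm{EIR}\ge0$.*

This does not follow from (1), since equally accurate ensembles on Gaussian data can fail to be competent (Example 1).

**Remark 1 (Noise and nonlinear members).** For Gaussian $X$, the proof works conditionally on the target score $w_*\cdot X$. Theorem 1 therefore allows label noise that depends only on this score and leaves $h_{w_*}$ Bayes optimal, as in logistic and probit models. Theorems 1 and 4 also apply to finitely many nonlinear classifiers whose scores, together with the target score, are jointly centered Gaussian.

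### 3.2 On other data, they can

Call $X$ *nondegenerate* if it gives zero probability to every hyperplane through the origin and positive probability to every nonempty open cone. No density or moments are required.

**Theorem 2.** *Let $d\ge3$ and let $X$ be nondegenerate. The following are equivalent.*

1. *$X$ is elliptical.*
2. *For every target, every equally accurate ensemble has $\mathrm{EIR}\ge0$.*
3. *For every target, every equally accurate triple has $\mathrm{EIR}\ge0$.*
4. *For every target, every equally accurate triple is competent.*

The restriction on $d$ is necessary. For nondegenerate $X$ in the plane, exactly two classifiers have a given error $\varepsilon\in(0,1/2)$, so every equally accurate ensemble has $\mathrm{EIR}=0$.

Theorem 2 leaves room for the harm to be confined to very weak classifiers. The next result excludes this.

**Theorem 3.** *Let $d\ge4$. Suppose that the direction of $X$ has a positive $C^1$ density and that $X$ is not elliptical. Then there is $c>0$ with the following property. For every $\varepsilon\in(0,1/2)$, there are a target and a triple whose members all have error exactly $\varepsilon$ and for which*
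$$\mathrm{EIR}\le-c.$$

For example, the density proportional to $\exp(-\sum_ix_i^4)$ is symmetric and log-concave, with independent and identically distributed coordinates. Its direction has density proportional to $\|x\|_4^{-d}$, so Theorem 3 applies to it.

## 4 Pairwise disagreements bracket the improvement

We now ask how much voting helps on elliptical data. Write $t_+=\max\{t,0\}$.

**Definition 3 (Pairwise forecast).** For classifiers with errors below $1/2$, the ***pairwise forecast*** is
$$\widehat L(h,h')=\frac1\pi\arctan\sqrt{\left(\frac{\cos\pi D(h,h')}{\cos\pi L(h)\,\cos\pi L(h')}-1\right)_+}.$$

Note that $\widehat L(h,h)=L(h)$. The next theorem shows that a rare set of pairs, such as these diagonal pairs in a large ensemble, may be ignored. It does not require equal accuracy.

**Theorem 4.** *Let $X$ be elliptical, and let every member have error at most $\varepsilon<1/2$.*

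*(a) We have $L(h_{\mathrm{MV}})\ge\min\widehat L(h,h')$, where the minimum is over all pairs of members.*

*(b) Let $\delta>0$, $0\le\ell_-\le\ell_+$ and $0<\beta\le1/20$. Suppose that independent $h,h'\sim\rho$ satisfy*
$$D(h,h')\ge\delta\quad\text{and}\quad\ell_-\le\widehat L(h,h')\le\ell_+$$
*with probability at least $1-\beta$. Then*
$$\ell_--\omega\le L(h_{\mathrm{MV}})\le\ell_++\omega,\qquad\omega=C\,\frac{\log\log(1/\beta)}{\sqrt{\log(1/\beta)}},$$
*where $C$ depends only on $\varepsilon$ and $\delta$.*

To express this in terms of the EIR, put
$$R_\varepsilon(x)=1-\frac1{\pi\varepsilon}\arctan\sqrt{\left(\frac{\cos\pi\varepsilon x}{\cos^2\pi\varepsilon}-1\right)_+}.$$
Parts (a) and (b), with $\beta=1/M$, give the following.

**Corollary 1.** *Let $X$ be elliptical. Consider $M\ge20$ equally weighted members of common error $\varepsilon<1/2$, whose pairwise disagreements lie in $[x_-\varepsilon,x_+\varepsilon]\subset(0,1]$. Then*
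$$R_\varepsilon(x_-)-C(\varepsilon,x_-)\frac{\log\log M}{\sqrt{\log M}}\ \le\ \mathrm{EIR}\ \le\ R_\varepsilon(x_+).$$

Both bounds are asymptotically attained. For every $x>0$ with $\varepsilon x\le1/2$ and $\cos\pi\varepsilon x\ge\cos^2\pi\varepsilon$, there are arbitrarily large ensembles with $x_-=x_+=x$ (Appendix A.4). For these, $\mathrm{DER}\to x$ and $\mathrm{EIR}\to R_\varepsilon(x)$. Taylor expansion gives
$$\lim_{\varepsilon\to0}R_\varepsilon(x)=1-\sqrt{(1-x^2/2)_+}.$$
At $\mathrm{DER}=1$, the bounds (1) allow any improvement between $0$ and $1$, whereas this limit is $1-1/\sqrt2\approx0.29$, the perceptron value of [8]. By Corollary 1, in the same limit, that much improvement is guaranteed whenever every pair disagrees at least as often as a member errs.

## 5 Discussion and conclusion

For binary linear classification, equal accuracy can replace competence exactly on elliptical data. On such data, statistics of pairs also give sharp bounds on the benefit of a large diverse ensemble. The converse bears on the use of Gaussian models of ensembling: the guarantee that equally accurate members can safely vote is lost under arbitrarily small non-elliptical perturbations of the inputs.

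Our results concern two classes and classifiers without intercepts, and Example 2 shows that the guarantee fails for multiclass plurality voting. The error term in Theorem 4 decays slowly, and we do not know whether it can be made polynomial in $\beta$. It would also be useful to bound the constant in Theorem 3 from below by a distance to the elliptical family.

## A Proofs of the main results

Let $\gamma$ be standard Gaussian measure, $\varphi$ its density, and $\Phi$ the standard normal distribution function. We use the following classical facts.

* **Gaussian isoperimetry** (Borell, Sudakov–Tsirelson; see [12]). If $\gamma(A)=\Phi(a)$, then the open $t$-neighborhood of $A$ has measure at least $\Phi(a+t)$.
* **Gaussian maxima** [12]. Let $v_1,\dots,v_n$ have norms at most $\tau$ and pairwise distances at least $\delta$, and let $F=\max_iv_i\cdot Z$ with $Z\sim\gamma$. Then $\mathbb EF\ge c_0\delta\sqrt{\log n}$ for a universal $c_0>0$ (Sudakov), and $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/2\tau^2}$ for $t\ge0$.
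* **Fundamental theorem of projective geometry** [13]. A bijection between real projective spaces of the same dimension, at least two, that sends collinear triples to collinear triples is induced by a linear isomorphism.
* **Spherical transforms** [14]. A bounded kernel depending only on $x\cdot y$ acts as a scalar on the spherical harmonics of each degree (Funk–Hecke). A continuous odd function whose integral over every hemisphere vanishes is zero (Funk).

### A.1 Proof of Theorem 1

For elliptical data, a linear change of coordinates lets us assume that $X=(S,Z)\in\mathbb R\times\mathbb R^{d-1}$ is standard Gaussian and $Y=\operatorname{sgn}S$. The disagreement of two classifiers is then the angle between their weights divided by $\pi$. Each classifier with error below $1/2$ has the form $h^v=\operatorname{sgn}(S-v\cdot Z)$. We regard $\rho$ as a compactly supported law of $v$, so that weight averages correspond to the convex hull of its support. Computing angles gives
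$$L(h^v)=\frac{\arctan|v|}\pi=\mathbb E\,\Phi\!\left(-\frac{|S|}{|v|}\right),\qquad\widehat L(h^v,h^{v'})=\frac{\arctan\sqrt{(v\cdot v')_+}}\pi,\tag{2}$$
and $D(h^v,h^{v'})\le|v-v'|$.

Let $\chi(t)$ equal $0$, $1/2$ or $1$ according as $t<1/2$, $t=1/2$ or $t>1/2$. Put
$$W(s,z)=\rho\{v:v\cdot z>s\},\qquad e(s)=\mathbb E\,\chi(W(s,Z)).$$
By symmetry, $L(h_{\mathrm{MV}})=\mathbb E\,e(|S|)$. Two lemmas bound $e(s)$ from above and below.

**Lemma 1.** *Let $s,r>0$ and let $A$ be a Borel set. Suppose that for all $z,z'\in A$ there is $v$ with $|v|\le r$, $v\cdot z>s$ and $v\cdot z'>s$. Then $\gamma(A)\le\Phi(-s/r)$.*

*Proof.* The hypothesis gives $|z+z'|>2s/r$. Hence the open $(s/r)$-neighborhoods of $A$ and $-A$ are disjoint. They have equal measure, so each has measure at most $1/2$. Now apply Gaussian isoperimetry. ∎

**Lemma 2.** *If $v_0\ne0$ and $v\cdot v_0\ge|v_0|^2$ for $\rho$-almost every $v$, then $e(s)\ge\Phi(-s/|v_0|)$ for all $s>0$.*

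*Proof.* Put $z_0=sv_0/|v_0|^2$ and $F(y)=\chi(\rho\{v:v\cdot y>0\})$. Since $v\cdot z_0\ge s$, we have $\chi(W(s,z_0+y))\ge F(y)$. By Fubini's theorem, $F(y)+F(-y)=1$ for almost every $y$. Therefore
$$e(s)\ge\int F(y)\varphi(z_0+y)\,dy\ge\frac12\int\min\{\varphi(z_0+y),\varphi(z_0-y)\}\,dy=\Phi(-|z_0|).\qquad∎$$

*Proof of Theorem 1.* Let $r$ be the largest norm of a member. We may assume $r>0$. For $s>0$ and a member $u$, define
$$A_u=\{z:W(s,z)>1/2\}\cup\{z:W(s,z)=1/2,\ u\cdot z>s\}.$$
Any $z,z'\in A_u$ admit a common member $v$ with $v\cdot z>s$ and $v\cdot z'>s$. Indeed, either $W(s,z)+W(s,z')>1$, or $v=u$ works. Lemma 1 gives $\gamma(A_u)\le\Phi(-s/r)$. Since $\int\mathbf 1_{A_u}(z)\,d\rho(u)=\chi(W(s,z))$, we obtain $e(s)\le\Phi(-s/r)$. The upper bound follows from (2).

For the lower bound, let $v_0$ be the point of least norm in the convex hull of the members. If $v_0=0$, there is nothing to prove. Otherwise every member satisfies $v\cdot v_0\ge|v_0|^2$, and Lemma 2 and (2) give $L(h_{\mathrm{MV}})\ge L(h^{v_0})$. ∎

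### A.2 Proof of Theorem 2

The first lemma extracts an inner product from the behavior of triples.

**Lemma 3.** *Under the hypotheses of Theorem 2, statement 3 implies that there is a positive definite matrix $B$ such that $D(h_u,h_v)=1/2$ exactly when $v\cdot Bu=0$.*

*Proof.* For $u\ne0$, let $V(u)=\{0\}\cup\{v\ne0:D(h_u,h_v)=1/2\}$. This set is closed under scalar multiplication and does not contain $u$. We first show that it is a hyperplane.

Take $h_u$ as the target. If $v$ is not parallel to $u$, nondegeneracy implies that $\lambda\mapsto L(h_{v+\lambda u})$ decreases continuously and strictly from $1$ to $0$. Thus each line $v+\mathbb Ru$ meets $V(u)$ exactly once. Moving along such lines also shows that any triple with errors $1/2$ is a limit of equally accurate triples. By statement 3 and dominated convergence, its vote has error at most $1/2$.

Let $v_1,v_2\in V(u)$ be nonparallel. By the uniqueness just noted, $u,v_1,v_2$ are linearly independent. Suppose $v_1+v_2\notin V(u)$. After negating both vectors if necessary, $L(h_{v_1+v_2})>1/2$, so $v_3=v_1+v_2+\lambda u$ belongs to $V(u)$ for some $\lambda>0$. Whenever $h_{v_3}$ errs, at least one of $h_{v_1},h_{v_2}$ errs too, and hence so does the vote. The vote also errs on the nonempty open cone
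$$\{x:u\cdot x>0,\ v_1\cdot x<0,\ v_2\cdot x<0,\ v_3\cdot x>0\},$$
where $h_{v_3}$ is correct. Its error thus exceeds $1/2$, a contradiction. So $V(u)$ is a subspace complementary to $\mathbb Ru$.

Next consider the map $\mathbb Ru\mapsto V(u)$ from lines to hyperplanes. The relation $v\in V(u)$ is symmetric and each $V(v)$ is a subspace, so
$$V(u)\supset V(u_1)\cap V(u_2)\quad\text{whenever }0\ne u\in\operatorname{span}(u_1,u_2).\tag{3}$$
The map is injective. Otherwise $V(u_1)=V(u_2)$ for some nonparallel $u_1,u_2$, and a nonzero $u\in\operatorname{span}(u_1,u_2)\cap V(u_1)$ would lie in $V(u)$ by (3). It is surjective, because the hyperplane with basis $v_1,\dots,v_{d-1}$ equals $V(u)$ for any nonzero $u\in\bigcap_iV(v_i)$. It preserves collinearity by (3).

Hence $V(u)=(Bu)^\perp$ for an invertible matrix $B$. Symmetry of the relation makes $B^\top u$ parallel to $Bu$ for all $u$, so $B^\top$ is a multiple of $B$. Since $u\cdot Bu\ne0$ for all $u\ne0$, the multiple is $1$ and $B$ is definite. Replace $B$ by $-B$ if necessary. ∎

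The second lemma shows that this inner product determines the law of the direction.

**Lemma 4.** *Let $d\ge3$, and let $U$ be a symmetric random unit vector with $\mathbb E[\operatorname{sgn}(u\cdot U)\operatorname{sgn}(v\cdot U)]=0$ whenever $u\perp v$. Then $U$ is uniform on the sphere.*

*Proof.* Put $F(x)=\operatorname{sgn}(x_1x_2)$ and $K(x,y)=\int F(Rx)F(Ry)\,dR$, where $dR$ is Haar measure on the orthogonal group. The hypothesis gives $\mathbb EK(U,y)=0$ for every $y$. The kernel depends only on $x\cdot y$, so it acts on harmonics $P$ of degree $k$ by a scalar $\lambda_k$. With inner products taken in $L^2$ of the sphere,
$$\lambda_k\,\mathbb EP(U)=0,\qquad\lambda_k\|P\|^2=\int\langle F\circ R,P\rangle^2\,dR.$$
The last integrand is continuous in $R$. Thus $\lambda_k>0$ as soon as one harmonic of degree $k$ is not orthogonal to $F$.

Write $x_1+ix_2=re^{i\alpha}$. For $j\equiv2\pmod4$, the polynomials
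$$P_j=r^j\sin j\alpha,\qquad P_{j+2}=\big(2(j+1)x_3^2-r^2\big)P_j$$
are harmonic, because $\Delta(r^2P_j)=4(j+1)P_j$. By homogeneity, we may test their orthogonality to $F$ under Gaussian measure. There $\mathbb E[FP_j]\ne0$, since $\int_0^{2\pi}\operatorname{sgn}(\sin2\alpha)\sin j\alpha\,d\alpha=8/j$. The identity $\mathbb Er^{j+2}=(j+2)\mathbb Er^j$ then gives $\mathbb E[FP_{j+2}]=j\,\mathbb E[FP_j]\ne0$.

So $\mathbb EP(U)=0$ for all harmonics of positive even degree. Odd degrees vanish by symmetry. Since harmonics span a dense subspace of the continuous functions, $U$ is uniform. ∎

*Proof of Theorem 2.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, take $B$ from Lemma 3 and apply Lemma 4 to the direction of $B^{-1/2}X$.

Finally, a triple is competent exactly when $L(h_{\mathrm{MV}})\le1/2$ and $\mathbb P(W_\rho=1/3)\ge\mathbb P(W_\rho=2/3)$. If its common error is $\varepsilon<1/2$, then
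$$\mathbb P(W_\rho=1/3)-\mathbb P(W_\rho=2/3)=3\big(\varepsilon-L(h_{\mathrm{MV}})\big).$$
This proves $3\Leftrightarrow4$. ∎

### A.3 Proof of Theorem 3

We will perturb one classifier in three directions that leave its error unchanged to first order. The vote is perturbed by their pointwise median. The following lemma shows that, unless the data are elliptical, some such median changes the error to first order.

Write $\mathbb S$ for the unit sphere of $\mathbb R^m$. Given a function $q$ on $\mathbb S$ and a vector $f\ne0$, put
$$\Lambda_f(\psi)=\int_{\mathbb S}\operatorname{sgn}(f\cdot z)\,\psi(z)\,q(z)\,dz.$$

**Lemma 5.** *Let $m\ge3$, and let $q$ be a positive, even, $C^1$ function on $\mathbb R^m\setminus\{0\}$, homogeneous of degree $-(m+1)$. Suppose that for all $f\ne0$ and all linear forms $g_1,g_2,g_3$,*
$$\Lambda_f(g_1)=\Lambda_f(g_2)=\Lambda_f(g_3)=0\quad\Longrightarrow\quad\Lambda_f(\operatorname{med}(g_1,g_2,g_3))=0.$$
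*Then $q^{-2/(m+1)}$ is a quadratic form on every hyperplane through the origin.*

*Proof.* The norm $N(f)=\int_{\mathbb S}|f\cdot z|\,q(z)\,dz$ is $C^2$ away from zero. Its gradient and Hessian are
$$b(f)=\int_{\mathbb S}\operatorname{sgn}(f\cdot z)\,z\,q(z)\,dz,\qquad H(f)=\frac2{|f|}\int_{\mathbb S\cap f^\perp}zz^\top q(z)\,dz.$$
Thus $f\cdot b(f)=N(f)>0$, while $H(f)$ annihilates $f$ and is positive definite on $f^\perp$. For a linear form $g$, we have $\Lambda_f(g)=g(b(f))$.

For linearly independent $\theta,b$, define
$$I(\theta,b)=\int_{\mathbb R}\operatorname{sgn}(r)\,q(\theta+rb)\,dr,\qquad J(\theta,b)=\int_{\mathbb R}|r|\,q(\theta+rb)\,dr.$$
Both functions are $C^1$ by dominated convergence, and
$$\nabla_bI=\nabla_\theta J,\qquad b\cdot\nabla_\theta I=-2q(\theta).\tag{4}$$

*Step 1: $I(\theta,b(f))=0$ for all nonzero $\theta\perp f$.* Let $g,k$ be linear forms vanishing at $b=b(f)$. As $t\to\infty$, the function $\operatorname{med}(g,-g,tk)$ converges boundedly on $\mathbb S$ to $\operatorname{sgn}(k)|g|$. Hence $\Lambda_f(\operatorname{sgn}(k)|g|)=0$. The integrand is homogeneous of degree $-m$. Up to a positive constant factor, we may therefore integrate it over the cylinder $\{\theta+rb:\theta\in\mathbb S\cap f^\perp,\ r\in\mathbb R\}$ with respect to $dr\,d\theta$. This gives
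$$\int_{\mathbb S\cap f^\perp}\operatorname{sgn}(k(\theta))\,|g(\theta)|\,I(\theta,b)\,d\theta=0.$$
The restrictions of $g$ and $k$ to $f^\perp$ are arbitrary. Averaging over restrictions $g$ of unit norm removes the factor $|g(\theta)|$. Since $I(\cdot,b)$ is odd, Funk's theorem proves the claim.

*Step 2: differentiation.* The $C^1$ function $(\theta,f)\mapsto I(\theta,b(f))$ vanishes on the hypersurface $\theta\cdot f=0$. At each point of this hypersurface, its gradient therefore equals $a\,(f,\theta)$ for a scalar $a=a(\theta,f)$. By (4),
$$\nabla_\theta I=af,\qquad H(f)\nabla_\theta J=a\theta,\qquad a=-\frac{2q(\theta)}{N(f)}.$$
Fix $f$. On $f^\perp$, let $Q(\theta)=\theta\cdot H(f)^{-1}\theta$ and $j(\theta)=J(\theta,b(f))$. With gradients taken within $f^\perp$, the middle identity reads
$$\nabla j=\frac a2\nabla Q.$$
So $j$ is constant on the ellipsoid $\{Q=1\}$, which is connected because $m\ge3$. As $j$ is homogeneous of degree $1-m$, we have $j=\kappa Q^{(1-m)/2}$ for a constant $\kappa$. Substituting gives $a=\kappa(1-m)Q^{-(m+1)/2}$. Hence $q$ is a constant multiple of $Q^{-(m+1)/2}$ on $f^\perp$. ∎

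*Proof of Theorem 3.* Extend the density $p$ of the direction to be homogeneous of degree $-d$. The continuous function $p^{-2/d}$, set to zero at the origin, is not a quadratic form. It therefore violates the parallelogram law at some pair of vectors. Put $m=d-1\ge3$, and choose orthogonal coordinates $x=(y,z)\in\mathbb R\times\mathbb R^m$ so that both vectors lie in $\{y=0\}$. They then lie in a common hyperplane of $\mathbb R^m$.

Apply Lemma 5 to $q(z)=p(0,z)$. It yields a unit vector $f$ and linear forms $g_i$ with $\Lambda_f(g_i)=0$ and $\Lambda_f(\phi)\ne0$, where $\phi=\operatorname{med}(g_1,g_2,g_3)$. Multiplying the $g_i$ by a common scalar, we arrange that $\Lambda_f(\phi)=-1$. All constants below are independent of $\varepsilon$.

Consider the targets $Y_\alpha=\operatorname{sgn}(y\cos\alpha+(f\cdot z)\sin\alpha)$ for $0\le\alpha\le\pi$. The error of $\operatorname{sgn}y$ increases continuously from $0$ to $1$ with $\alpha$. Choose $\alpha$ so that this error is $\varepsilon$. Since $p$ is bounded on the sphere, $\varepsilon\le C\alpha$ and $1/2\le C(\pi-\alpha)$. Consequently
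$$\sigma:=\sin\alpha\ge c_1\varepsilon.$$

Let $K=1+\max_i\sup_{\mathbb S}|g_i|$, and let $t>0$ be small. Suppose that $\psi$ is continuous, odd and homogeneous of degree one, with $\sup_{\mathbb S}|\psi|\le Kt\sigma$. Put $h^\psi=\operatorname{sgn}(y+\psi(z))$. Computing probabilities on the cylinder $\mathbb R\times\mathbb S$ gives
$$L(h^\psi)-\varepsilon=-\int_{\mathbb S}\int_{-\psi(z)}^0Y_\alpha(y,z)\,p(y,z)\,dy\,dz=-\Lambda_f(\psi)+O(t^2\sigma),\tag{5}$$
where the inner integral is oriented. For the second equality, note that $|y|\le Kt\sigma$ on the domain of integration. There $p(y,z)=q(z)+O(t)$. Also $Y_\alpha=\operatorname{sgn}(f\cdot z)$ unless $|f\cdot z|\le Kt$, a condition that defines a subset of $\mathbb S$ of measure $O(t)$.

Now take $\psi_i(z)=t\sigma g_i(z)+a_i\,f\cdot z$ with $|a_i|\le t\sigma$. By (5),
$$L(h^{\psi_i})=\varepsilon-a_iN(f)+O(t^2\sigma),$$
uniformly in $a_i$. For small $t$, the intermediate value theorem provides $a_i=O(t^2\sigma)$ for which this error is exactly $\varepsilon$. The vote of these three linear classifiers is $h^\psi$, where
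$$\psi=\operatorname{med}(\psi_1,\psi_2,\psi_3)=t\sigma\phi+O(t^2\sigma)\quad\text{on }\mathbb S.$$
By (5), its error is $\varepsilon+t\sigma+O(t^2\sigma)$. Fixing $t$ small enough, independently of $\varepsilon$, gives $L(h_{\mathrm{MV}})\ge(1+c_1t/2)\varepsilon$. ∎

### A.4 Proof of Theorem 4

We return to the notation of Appendix A.1 and put $\tau=\tan\pi\varepsilon$, so that all members satisfy $|v|\le\tau$. Two narrow majorities may share just one member, in which case Lemma 1 gains nothing from diversity. The next lemma shows that a small shift of the threshold usually widens a majority.

**Lemma 6.** *There are $c,C,n_0>0$, depending only on $\tau$ and $\delta$, with the following property. Let $n\ge n_0$ be an integer, and suppose $\mathbb P_{v,v'\sim\rho}(|v-v'|<\delta)\le n^{-4}$. Put $\eta=C\log\log n/\sqrt{\log n}$. Then, for $0\le s\le c\sqrt{\log n}$,*
$$\mathbb P\Big(W(s,Z)-W(s+\eta,Z)<\frac1{2n}\Big)\le\frac3{\log n}.$$

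*Proof.* First fix members $v_1,\dots,v_n$ at pairwise distances at least $\delta$. Let $E$ be the set of $z$ for which no $v_i\cdot z$ lies in $(s,s+\eta]$. Partition $E$ into cells $E_T$ according to the set $T=\{i:v_i\cdot z>s+\eta\}$. Distinct cells are at distance at least $\eta/\tau$. Their open $t$-neighborhoods are therefore disjoint for $t=\eta/(2\tau)$.

On $E_T$, we have $v_i\cdot z\le s$ for $i\notin T$ and $-v_i\cdot z\le s$ for $i\in T$. One of these two families has at least $n/2$ elements. For a suitable $c$, Sudakov's inequality makes the expectation of its maximum at least $2c\sqrt{\log n}$. Concentration then gives
$$\gamma(E_T)\le n^{-c^2/2\tau^2}\le\Phi(-a),\qquad a=c'\sqrt{\log n},$$
for some $c'>0$ and all large $n$.

For a cell of positive measure, write $\gamma(E_T)=\Phi(-a_T)$, so that $a_T\ge a$. By isoperimetry and the inequality $\varphi(x)/\Phi(-x)\ge x$, its $t$-neighborhood has measure at least
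$$\Phi(-a_T+t)\ge e^{t(a-t)}\gamma(E_T).$$
Summing over cells yields $\gamma(E)\le e^{-t(a-t)}$. This is at most $1/\log n$ if $C$, and then $n_0$, are large enough.

Now draw $v_1,\dots,v_n$ independently from $\rho$. They fail to be $\delta$-separated with probability at most $1/(2n^2)$. With $\Delta=W(s,Z)-W(s+\eta,Z)$, it follows that
$$\mathbb E(1-\Delta)^n\le\frac1{2n^2}+\frac1{\log n}.$$
Since $(1-\Delta)^n\ge1/2$ when $\Delta<1/(2n)$, the lemma follows. ∎

*Proof of Theorem 4.* Any convex combination $\bar v$ of members satisfies $|\bar v|^2\ge\min_{v,v'}(v\cdot v')_+$. Part (a) now follows from Theorem 1 and (2).

For part (b), we may assume $\ell_+\le\varepsilon$, since no forecast exceeds $\varepsilon$. Put $r_\pm=\tan\pi\ell_\pm$ and $n=\lfloor\beta^{-1/4}\rfloor$. Enlarging the constant in the theorem, we may assume $n\ge n_0$. By (2), outside a set of pairs of probability at most $n^{-4}$,
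$$|v-v'|\ge\delta,\qquad r_-^2\le(v\cdot v')_+\le r_+^2.$$
Take $\eta$ and $s_*=c\sqrt{\log n}$ from Lemma 6.

*Upper bound.* Fix $\eta<s\le s_*$, and let $A=\{z:W(s-\eta,z)\ge\frac12+\frac1{2n}\}$. For $z,z'\in A$, the set
$$T=\{v:v\cdot z>s-\eta,\ v\cdot z'>s-\eta\}$$
has mass at least $1/n$. Its barycenter $\bar v$ satisfies the same two inequalities. Conditionally on $T\times T$, exceptional pairs have probability at most $n^{-2}$, so
$$|\bar v|^2=\mathbb E[v\cdot v'\mid v,v'\in T]\le r_+^2+\tau^2/n^2.$$
Lemma 1 therefore bounds $\gamma(A)$. Outside the event in Lemma 6, applied at $s-\eta$, the inequality $W(s,Z)\ge1/2$ implies $Z\in A$. Thus
$$e(s)\le\Phi\Big(-\frac{s-\eta}{r_++\tau/n}\Big)+\frac3{\log n}.\tag{6}$$

*Lower bound.* We may assume $r_->3\tau/n$, since otherwise $\ell_-=O(1/n)$ and the claim is trivial. Let $\mathcal C$ be the closure of the convex set of barycenters of probability measures $\nu\le2n\rho$. Under $\nu\otimes\nu$, exceptional pairs have probability at most $4/n^2$. Hence every point of $\mathcal C$ has squared norm at least $r_-^2-8\tau^2/n^2$. The point $v_0$ of least norm in $\mathcal C$ thus satisfies $|v_0|\ge r_--3\tau/n$.

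The set $T=\{v:v\cdot v_0<|v_0|^2\}$ has mass less than $1/(2n)$. Otherwise its barycenter would belong to $\mathcal C$, although all points $u\in\mathcal C$ satisfy $u\cdot v_0\ge|v_0|^2$. Move the mass of $T$ to $v_0$, and denote by $W'$ and $e'$ the functions of the resulting ensemble, to which Lemma 2 applies. For $0<s\le s_*$, outside the event in Lemma 6, the inequality $W'(s+\eta,Z)\ge1/2$ implies $W(s,Z)>1/2$. Therefore
$$e(s)\ge e'(s+\eta)-\frac3{\log n}\ge\Phi\Big(-\frac{s+\eta}{r_--3\tau/n}\Big)-\frac3{\log n}.\tag{7}$$

Finally, integrate (6) and (7) against the law of $|S|$, whose density is at most $1$. The omitted values of $s$ have probability at most $\eta+2\Phi(-s_*)$. For an independent standard normal $G$ and $r>0$,
$$\mathbb E\,\Phi\Big(-\frac{|S|\pm\eta}r\Big)=\mathbb P(|S|<rG\mp\eta),$$
which is within $\eta$ of $\pi^{-1}\arctan r$. All the errors are $O(\log\log n/\sqrt{\log n})$, proving (b). ∎

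*Sharpness of Corollary 1.* Let $r^2=\cos(\pi\varepsilon x)/\cos^2(\pi\varepsilon)-1\in[0,\tau^2)$, and take orthonormal vectors $u_0,\dots,u_M$. The members $v_i=ru_0+\sqrt{\tau^2-r^2}\,u_i$, for $1\le i\le M$, have error $\varepsilon$ and pairwise disagreement $x\varepsilon$. For them, the two bounds of the corollary coincide in the limit $M\to\infty$.

## B Ensembles at the limits of the theory

**Example 1 (Equal accuracy does not imply competence).** In the coordinates of Appendix A.1, take orthogonal vectors $u,v$ of equal positive norm, and give equal weights to the five classifiers indexed by $u,u,u,v,-v$. The last two never err together, so $W_\rho\ne2/5$ almost surely, whereas $W_\rho=3/5$ with positive probability. Competence fails at $t=2/5$. It still fails if the three copies of $u$ are moved slightly apart with their norms fixed. Theorem 1 gives $\mathrm{EIR}\ge0$ for all these ensembles.

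**Example 2 (Plurality voting can hurt on Gaussian data).** Let $X\sim N(0,I_3)$. Let the target choose among six classes by maximizing the scores $x_1\cos(k\pi/3)+x_2\sin(k\pi/3)$, for $0\le k\le5$. For $j\in\{0,2,4\}$, let member $j$ add $\delta x_3$ to the scores of the two even classes other than $j$. By rotational symmetry the three members have a common error $\varepsilon$, which is of order $\delta$ as $\delta\to0$.

The gap between the largest and third-largest target scores is at least a constant times $(x_1^2+x_2^2)^{1/2}$. Outside an event of probability $O(\delta^2)$, each member therefore predicts one of the top two classes. These classes are adjacent, so exactly one of them, say $k$, is even. Member $k$ is then correct, and the other two members make the same prediction. Hence $L(h_{\mathrm{MV}})=\frac32\varepsilon+O(\delta^2)$, and $\mathrm{EIR}\to-1/2$.
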